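# Connected components of the sigmoid approximation to a sampled probabilistic constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization problems with probabilistic constraints are often solved by drawing $N$ scenarios, allowing $k=\alpha N$ violations, and replacing the characteristic function by the logistic sigmoid. For constraints that are affine in the decision, the number of connected components before smoothing is bounded in terms of $k$ and the dimension. This paper determines when such a bound survives smoothing. If $k\le1$, the smoothed feasible set is convex. If $k>1$, its number of components is bounded independently of the sample exactly when there is one decision variable and one random inequality. In that case the worst-case number is at least $2^{\lfloor k\rfloor}-1$, whereas there are at most $\lfloor k\rfloor+1$ components before smoothing. The upper bound is proved by compactness and is not explicit. The lower bounds come from explicit constructions.

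**Keywords:** Probabilistic constraint; Sigmoid function; Sample approximation; Connected components; Descartes' rule of signs

## 1 Introduction

In production planning, control and finance, a decision must often satisfy random inequalities with high probability. This leads to the problem

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad\Pr\{c_i(x,\xi)\le0,\ i=1,\dots,m\}\ge1-\alpha,\tag{PCOP}$$

where $X\subset\mathbb R^d$ is convex and each $c_i$ is convex in $x$. Let $c=\max_ic_i$, let $\xi^1,\dots,\xi^N$ be a sample, and put $k=\alpha N$. The sample approximation [2] has the feasible set

$$\Omega=\{x\in X:\ \#\{j:c(x,\xi^j)>0\}\le k\}.$$

Ren et al. [1] smoothed (PCOP) with the sigmoid $\psi(z)=1/(1+e^{-z})$ and applied the sequential convex method of [3]. On a sample, their feasible set is

$$\Omega_\mu=\Big\{x\in X:\ \sum_{j=1}^N\psi\big(c(x,\xi^j)/\mu\big)\le k\Big\},\qquad\mu>0.$$

Each step of that method stays in a convex subset of $\Omega_\mu$ containing the current point. Hence the iterates never leave their initial component. The number of components of $\Omega$ is bounded in terms of $k$ and $d$, however large $N$ is. We ask whether the same holds for $\Omega_\mu$.

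Smoothing is usually expected to simplify the feasible set. Peña-Ordieres et al. [4] introduced a smooth quantile to avoid artificial local minima, and Cao and Zavala [5] studied a conservative sigmoid. For affine constraints on a line whose slopes have equal absolute values, sigmoid smoothing is a convolution with a Pólya frequency function and creates no sign changes [6]. This argument does not cover unequal slopes.

Level sets of sums of sigmoids have also been studied for neural networks. Khovanskii's theory [7] gives bounds in terms of the number of sigmoids; see also [8]. Lezeau and Lotz [9] obtained polynomial bounds for rational slopes of bounded height. These bounds grow with $N$. To our knowledge, no bound in terms of the level $k$ alone has been given.

Let $B(k,d,m)$ be the supremum of the number of components of $\Omega_\mu$ for $X=\mathbb R^d$, taken over all $N>k$, all $\mu>0$ and all affine functions $c_i(\cdot,\xi^j)$. We prove the following.

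- If $k\le1$, then $B(k,d,m)=1$.
- If $k>1$, then $2^{\lfloor k\rfloor}-1\le B(k,1,1)<\infty$.
- If $k>1$ and $\max\{d,m\}\ge2$, then $B(k,d,m)=\infty$.

The main result is the finiteness of $B(k,1,1)$. It resembles Descartes' rule, which bounds the zeros of an exponential sum by twice the number of negative coefficients. The difficulty is that each of the $N$ sigmoids expands into infinitely many exponentials of both signs. The proof builds on two classical tools: the use of Rolle's theorem in Laguerre's proof of Descartes' rule [11, Part V], and Landau's theorem on Laplace transforms [12].

Section 2 contains the upper bounds. Section 3 gives the examples, completes the classification and compares $\psi$ with the arctangent. Section 4 concludes.

## 2 Materials and methods

The parameter $\mu$ can be absorbed into the data, so we take $\mu=1$.

### 2.1 Two elementary bounds

The first proposition is standard in optimization with few violated constraints; compare [10].

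**Proposition 2.1** *The set $\Omega$ has at most $(d+1)^{\lfloor k\rfloor}$ components. It meets each line in at most $\lfloor k\rfloor+1$ intervals.*

*Proof* If $k<1$, then $\Omega$ is convex. If all $N$ constraints have a common solution in $X$, then $\Omega$ is star-shaped. Otherwise Helly's theorem gives at most $d+1$ constraints of which every point of $X$ violates one. Then $\Omega$ is a union of at most $d+1$ sets of the same type with $k-1$ in place of $k$. Induction proves the first claim.

On a line, each constraint holds on an interval. Count the nonempty intervals lying entirely to the left of $x$. This number is nondecreasing, is at most $k$ on $\Omega$, and increases between any two components. □

**Proposition 2.2** *If $k\le1$, then $\Omega_\mu$ is convex.*

*Proof* We have

$$\prod_{j=1}^N(1+e^{z_j})\Big(\sum_{j=1}^N\psi(z_j)-k\Big)=\sum_{\emptyset\ne S\subset\{1,\dots,N\}}(|S|-k)\exp\Big(\sum_{j\in S}z_j\Big)-k.\tag{1}$$

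For $k\le1$ the right side is convex and nondecreasing in each $z_j$. □

### 2.2 Series of sigmoid functions

We use the expansion

$$\psi(u)=\sum_{1\le l<n}(-1)^{l-1}e^{lu}+(-1)^{n-1}\frac{e^{nu}}{1+e^u}\tag{2}$$

and its infinite version for $\operatorname{Re}u<0$. If $u=az+b$, we call $e^{nu}$ the $n$th *harmonic* and $na$ its *frequency*.

A *block* with real parameters $(a,b)$, $a\ne0$, is a finite sum

$$\sum_{s,t\ge0}g_{st}\,z^s\,\psi^{(s+t)}(az+b)$$

with real coefficients that are not all zero. Its *centre* is $-b/a$. A block is meromorphic in $\mathbb C$ and has no real pole. A family of blocks is *noncancelling* if it is nonempty and the members with any given parameters add up to a block.

**Lemma 2.3** *Consider finitely many blocks, no two of which have the same centre and the same $|a|$. Their sum has a pole on the vertical line through each centre.*

*Proof* Fix a centre $x_0$ and take the block centred there with the largest $|a|$. The highest derivative of $\psi$ in this block has a nonzero polynomial coefficient. Thus $x_0+i\pi p/|a|$ is a pole of the block for all large primes $p$. Another block, with slope $a'$, can share this pole only if $p|a'|/|a|$ is an integer. Since $0<|a'|<|a|$, this happens for at most one prime. □

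**Lemma 2.4** *Consider a noncancelling family with positive slopes, consisting of finitely many blocks and at most countably many further functions $\psi(a_jz+b_j)$. Assume that $\sum_{a_j\le T}e^{b_j}<\infty$ for every $T$, and expand all members in harmonics. Then there is no $\lambda_1>0$ such that the total coefficient of $e^{\lambda z}$ is a nonpositive constant for every $\lambda>\lambda_1$.*

*Proof* Suppose that $\lambda_1$ exists. Put $q_j(x)=e^{a_jx+b_j}$ and $\delta=1/200$. For a finite index set $I$ and $T\ge T_0\ge\lambda_1$, let

$$U_T(x)=\sum_{j\notin I,\ a_j\le T}q_j(x).$$

Let $V(x)$ be the sum of the absolute values of all terms of frequency above $T_0$ in the expansions of the blocks and of the members indexed by $I$. Summing the hypothesis over $T_0<\lambda\le T$ gives

$$U_T\le U_{T_0}+V+\sum_{n\ge2}U_T^{\,n}.\tag{3}$$

Hence the continuous function $U_T$ cannot take the value $4\delta$ where $U_{T_0}+V\le3\delta$.

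First take $I=\emptyset$ and $T_0=\lambda_1$. Since $U_T$ and $V$ tend to zero at $-\infty$, we obtain $\sum_jq_j\le4\delta$ on a half-line. Let $x^*$ be the supremum of those $x$ for which $\sum_jq_j(x)<\infty$ and all centres exceed $x$. It is finite because the family is nonempty.

For $\operatorname{Re}z<x^*$, all expansions converge absolutely and

$$(\text{sum of the family})+\sum_{\lambda>\lambda_1}\nu_\lambda e^{\lambda z}=H(z),$$

where $\nu_\lambda\ge0$ and the entire function $H$ collects the frequencies up to $\lambda_1$. Let $z\uparrow x^*$ along the real axis. The blocks stay bounded, and $q_j\le2\psi(a_jx+b_j)$. Therefore $\sum_jq_j(x^*)$ and $\sum_\lambda\nu_\lambda e^{\lambda x^*}$ are finite.

It follows that only finitely many members are centred at $x^*$. All other parts of the identity are locally bounded on $\operatorname{Re}z\le x^*$. By Lemma 2.3, no member is centred at $x^*$.

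Now choose $I$ with $\sum_{j\notin I}q_j(x^*)\le\delta$. Then choose $T_0$ so large that $V\le\delta$ near $x^*$. On a smaller neighbourhood we also have $U_{T_0}\le2\delta$. By (3), $\sum_{j\notin I}q_j\le4\delta$ on that neighbourhood. This contradicts the definition of $x^*$. □

**Lemma 2.5** *Let $G$ be a finite sum of functions $g\psi(az+b)$, where $a\ne0$, $b\le0$, and $a>0$ if $b=0$. Let $(a_j,b_j)$ be an at most countable family with $a_j\ne0$ and $b_j\le-1$. Assume that all these sigmoids together form a noncancelling family. Let $\nu\ge0$ be a measure such that*

$$\sum_{j,n}|na_j|^ie^{nb_j}+\int|\lambda|^i\,d\nu<\infty\qquad(i\ge0).$$

*Then infinitely many of the termwise derivatives at $0$ of*

$$F(z)=G(z)+\sum_j\psi(a_jz+b_j)+\int e^{\lambda z}\,d\nu(\lambda)$$

*are nonzero.*

*Proof* Suppose that those of order above $2p_0$ vanish. We first show that $F$ is analytic at $0$.

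Let $E_p$ and $K_p$ be the Taylor polynomials of degree $2p$ of $\exp$ and $\cosh$. For $t\ge0$, each odd term of $E_p(t)$ is at most the sum of its two neighbours. Hence

$$K_p(nt)\le E_p(nt)\le E_p(t)^n\le(3K_p(t))^n.$$

Move finitely many sigmoids into $G$ so that $\sum_je^{b_j}\le\delta=1/200$, and put $U_p(x)=\sum_jK_p(a_jx)e^{b_j}$. Multiply the vanishing derivative of order $i$ by $x^i/i!$ and sum over even $i\in(2p_0,2p]$. For $x\ge0$ this gives

$$U_p(x)+\int(K_p-K_{p_0})(\lambda x)\,d\nu\le U_{p_0}(x)+\sum_{i\ge1}\frac{|G^{(i)}(0)|}{i!}x^i+\sum_{n\ge2}(3U_p(x))^n.$$

On an interval $[0,x_0]$ independent of $p$, the first two terms on the right add up to at most $3\delta$. There $U_p$ cannot take the value $4\delta$, and $U_p(0)\le\delta$. Letting $p\to\infty$, we obtain

$$\sum_je^{b_j+|a_j|x_0}\le8\delta,\qquad\int e^{|\lambda|x_0}\,d\nu<\infty.$$

Thus $F$ is holomorphic near $0$ and in a strip $0<\operatorname{Re}z<x_1$ containing no centre, and it equals a polynomial. In this strip, rewrite the terms with $b=0$ using $\psi(u)=1-\psi(-u)$, and expand all sigmoids in harmonics. Then $F$ is an absolutely convergent Laplace transform of a signed measure. It is bounded on vertical lines, so it is constant.

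By uniqueness of the Laplace transform, the total coefficient of $e^{\lambda z}$ in the sigmoids is $-\nu(\{\lambda\})\le0$ for each $\lambda\ne0$. This contradicts Lemma 2.4, applied to the positive slopes or, after reflection, to the negative slopes. □

### 2.3 A bound independent of the sample size

We argue by contradiction. If $B(k,1,1)=\infty$, the following holds.

**Assumption 1** There is a sequence of nonconstant functions $f=\sum_j\psi(u_j)-k$, with $u_j(x)=a_jx+b_j$, and of compact intervals $J$ whose endpoints are zeros of $f$, such that the number of zeros in $J$ tends to infinity.

#### 2.3.1 Refinements and clusters

We suppress the index of the sequence. All limits and the relations $\lesssim$, $\asymp$, $\ll$ refer to this index and are uniform on $J$.

A *refinement* passes to a subsequence and to compact subintervals on which the number of zeros still tends to infinity. Countably many refinements can be combined by a diagonal argument. We use two facts, with $D=d/dx$.

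**(F1)** Continuous functions with a bounded number of monotonicity intervals converge, after refinement, to a constant in $[-\infty,\infty]$.

Indeed, if $J$ contains $Z$ zeros, divide the range of the arctangent of the function into $\lceil\sqrt Z\rceil$ equal parts. This cuts $J$ into $O(\sqrt Z)$ intervals. Keep the one with the most zeros and pass to a subsequence.

**(F2)** If a real polynomial $R$ has only real roots, then $R(D)f$ vanishes somewhere in the convex hull of any $\deg R+1$ zeros of $f$.

This follows from Rolle's theorem, since $(D-\lambda)f=e^{\lambda x}(e^{-\lambda x}f)'$. In particular, if $\deg R$ is bounded, $W>0$, and $R(D)f/W$ converges to a constant, then that constant is zero.

A *gauge* is a sequence of functions $e^{ax+b}\prod_l|x-p_l|$ with boundedly many real $p_l\notin J$. Gauges are log-concave, and (F1) applies to their ratios. Only countably many gauges will occur, so we assume that all their ratios converge. A positive combination of exponentials divided by a gauge is convex, so (F1) applies to it as well.

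Absorb constant terms and pairs with $u_i=-u_j$ into the constant of $f$. Call a remaining term *basic* if $u_j>-1$ at an endpoint of the original interval. There are at most $2k(1+e)$ basic terms. There is at least one, because otherwise $f$ is strictly convex.

After refinement, the number of basic terms is fixed and each basic $u_j$ converges in $[-\infty,\infty]$. Using $\psi(u)=1-\psi(-u)$, write

$$f=\text{const}+\sum_j\epsilon_j\psi(u_j),\qquad\epsilon_j=\pm1,\qquad q_j=e^{u_j},$$

where each basic term has a fixed sign $\epsilon_j$, has $\lim u_j\le0$, and has $a_j>0$ if $\lim u_j=0$. The nonbasic terms have $\epsilon_j=1$. Evaluation at the original endpoints shows that they satisfy

$$q_j\le e^{-1},\qquad\sum_j\max_Jq_j\le4k.\tag{4}$$

Call two terms *close* if $a_i/a_j\to1$ and $u_i-u_j\to0$. Go through the basic terms with $\epsilon_i=-1$ one at a time. If some refinement provides an unused nonbasic term close to the given one, pass to that refinement and call this term its *partner*.

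Basic terms and partners are *special*, and $\kappa$ denotes their number. All other terms are *ordinary*. Refine so that $a_i/a_j$ and $u_i-u_j$ converge for all special pairs. The equivalence classes of close special terms are *clusters*. By construction:

**(F3)** If $\sum_{j\in C}\epsilon_j<0$, then no ordinary term is close to the cluster $C$ along any refinement.

Choose *scales* $A_1\ll A_2\ll\cdots\ll A_{\tau_0}$ representing the orders of magnitude of the special slopes. For a special term of scale $A_\tau$, let $\bar a_j=\lim a_j/A_\tau\in\mathbb R\setminus\{0\}$.

In each cluster $C$, of scale $A_\tau$, fix a member with data $a_C,u_C,q_C$. Put

$$y_j=\frac{a_j-a_C}{A_\tau},\qquad\eta_j=u_j-u_C,\qquad\gamma_{st}=\sum_{j\in C}\epsilon_jy_j^s\eta_j^t.$$

**Lemma 2.6** *After refinement, there is a gauge $w_C\asymp\max_{s,t<\kappa}|\gamma_{st}|$ such that the ratios $\gamma_{st}/w_C$ converge. We have $w_C=1$ if $\gamma_{00}\ne0$, and $w_C\to0$ otherwise. For bounded holomorphic functions $F=\sum F_{st}y^s\eta^t$ on the unit bidisc,*

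$$\sum_{j\in C}\epsilon_jF(y_j,\eta_j)=\sum_{s,t<\kappa}F_{st}\gamma_{st}+o(w_C\|F\|_\infty).\tag{5}$$

*Proof* Identical terms with opposite signs have been removed. By polynomial interpolation, the $\gamma_{st}$ with $s,t<\kappa$ therefore have no common zero. They are polynomials in $x$ of bounded degree, so after refinement one of them has the largest modulus throughout $J$.

For each of its roots $\zeta$, cut $J$ at $\operatorname{Re}\zeta\pm\operatorname{Im}\zeta$. On each piece, $|x-\zeta|$ is comparable to a constant or to $|x-\operatorname{Re}\zeta|$. This produces $w_C$, and (F1) gives convergence of the ratios. The alternative for $w_C$ holds because $y_j,\eta_j\to0$ and $\gamma_{00}$ is a fixed integer.

Let $\delta=\max_j\{|y_j|,|\eta_j|\}\to0$. For $s\ge\kappa$, Newton's interpolation formula shows that the remainder of $y^s$ modulo $\prod_{j\in C}(y-y_j)$ has coefficients $O((2\delta)^{s-\kappa+1})$. The same holds for $\eta^t$. Summing these bounds with $|F_{st}|\le\|F\|_\infty$ proves (5). □

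Let $R$ be a polynomial of bounded degree such that the coefficients of $R(A_\tau\,\cdot)$ are $O(K)$. For fixed $n$, (5) bounds the remainder in (2):

$$\Big|R(D)\sum_{j\in C}\epsilon_j\frac{e^{nu_j}}{1+e^{u_j}}\Big|\lesssim Kw_Cq_C^n.\tag{6}$$

Number the ordinary terms so that $q_j\le4k/j$, which is possible by (4). Refine so that $q_j$ and all $a_j/A_\tau$ converge for each fixed $j$. Call an ordinary term *visible* if $\lim q_j>0$.

Put $\rho_C=q_C^{1/|\bar a_C|}$ and

$$e_\tau(L)=\max\{w_C\rho_C^L:\ C\text{ has scale }A_\tau\},\qquad L>0.$$

If a visible term has $|a_j|\asymp A_\tau$, put $e_\tau(L)=1$ instead. In both cases,

$$e_\tau(L)\lesssim1,\qquad e_\tau(L)^n\lesssim e_\tau(nL),\qquad e_\tau(L')\lesssim e_\tau(L)\quad(L'\ge L).\tag{7}$$

#### 2.3.2 Estimate of the ordinary terms

Let $\Lambda_\tau$ be the discrete set of all $n\bar a_j$, where $n\ge1$ and $j$ is special of scale $A_\tau$. Let $\Lambda_\tau^+$ be the set of their absolute values.

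For $\lambda\in\Lambda_\tau$, let $W_\lambda$ be the closed interval centred at $\lambda$ whose radius is one third of the distance to the rest of $\Lambda_\tau\cup\{0\}$. Let $M_{\tau,\lambda}$ be the sum of $q_j$ over the ordinary terms with $a_j/A_\tau\in W_\lambda$.

For $L\in\Lambda_\tau^+$, define

$$P_{\tau,L}(\lambda)=\prod_{\substack{j\text{ special}\\\text{of scale }A_\tau}}\ \prod_{\substack{n\ge1\\n|\bar a_j|<L}}\Big(1-\frac{\lambda}{na_j}\Big)^{2\kappa}.$$

A *filter* is a polynomial $Q=\lambda^{2r}\prod_\tau P_{\tau,L_\tau}$ with fixed $r\ge1$ and fixed $L_\tau\in\Lambda_\tau^+$. It is nonnegative and has only real roots. Put

$$\hat Q(a)=a^{2r}\prod_\tau\Big(1+\frac{|a|}{A_\tau}\Big)^{\deg P_{\tau,L_\tau}},\qquad\Theta_Q=\max_\tau\hat Q(A_\tau)\,e_\tau(L_\tau).$$

The function $\Theta_Q$ is comparable to a gauge. By (2) and (6), the special terms contribute $O(\Theta_Q)$ to $Q(D)f$. Constants below may depend on the filter.

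**Lemma 2.7** *After refinement, every filter satisfies*

$$\sum_{j\text{ ordinary}}\ \sum_{n\ge1}Q(na_j)q_j^n\lesssim\Theta_Q\tag{8}$$

*and*

$$M_{\tau,\lambda}\lesssim e_\tau(|\lambda|)+\frac{\Theta_Q}{\hat Q(A_\tau)}\qquad(\lambda\in\Lambda_\tau,\ |\lambda|<L_\tau).\tag{9}$$

*Proof* We use induction on the number of nonzero roots of $Q$ and, for a given number, on $r$.

Part I: proof of (9). Obtain $Q'$ from $Q$ by lowering $L_\tau$ to $|\lambda|$ and raising $r$ to preserve the degree. Then $Q'\asymp\hat Q'(A_\tau)$ on $A_\tau W_\lambda$. Moreover, $\hat Q'/\hat Q$ is everywhere at most a constant times its value at $A_\tau$. Thus (8) for $Q'$ gives (9).

Part II: higher harmonics. Let $a_j/A_\tau\in W_\lambda$ with $|\lambda|<L_\tau$, and let $n_0$ be the least integer with $n_0|\lambda|\ge L_\tau$. The harmonics $n\ge n_0$ of all such terms contribute to (8) at most a constant times

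$$\hat Q(A_\tau)M_{\tau,\lambda}^{n_0}\lesssim\Theta_Q.$$

Here we used (7), (9) and $M_{\tau,\lambda}\le4k$. Set these harmonics aside.

For $n<n_0$, every root of $Q$ in $A_\tau W_\lambda$ is a root of $Q(n\,\cdot)$ with at least the same multiplicity. Hence $Q(na_j)\lesssim Q(a_j)$. For slopes outside all these intervals, $Q(a_j)\asymp\hat Q(a_j)$, and so $Q(na_j)\lesssim n^{\deg Q}Q(a_j)$.

Consequently, the remaining harmonics $n\ge2$ of any ordinary term add up to $O(Q(a_j)q_j^2)$. This is at most $\frac12Q(a_j)q_j$, except for finitely many visible terms.

Part III: visible terms. If a visible term has $|a_j|\asymp A_\tau$, then $e_\tau=1$ and its whole contribution is $O(\Theta_Q)$. If it has none of the scales, put

$$Q''=\lambda^2\prod_{A_\tau\gg|a_j|}P_{\tau,L_\tau}.$$

Suppose that $Q''\ne Q$. Induction gives $a_j^2\lesssim\Theta_{Q''}$. Smaller scales contribute only $o(a_j^2)$ to $\Theta_{Q''}$, so this bound comes from a larger scale. Since $\hat Q/\hat Q''$ is nondecreasing in $|a|$, we obtain $\hat Q(a_j)\lesssim\Theta_Q$. The whole contribution is again $O(\Theta_Q)$.

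Suppose that $Q''=Q$. Then $Q(D)\psi(u_j)=a_j^2(\psi''(u_j)+o(1))$. Since $-\infty<\lim u_j\le-1$, this is positive and comparable both to $Q(a_j)q_j$ and to the contribution of the term to (8).

Part IV: conclusion. Let $\Pi=\sum_{j\text{ ordinary}}Q(a_j)q_j$. We have shown that the left side of (8) is $O(\Pi+\Theta_Q)$ and that

$$Q(D)f\ge\theta\,\Pi-O(\Theta_Q)$$

for a constant $\theta>0$. Apply (F2) to the first and to the last $\deg Q+1$ zeros of $f$ in $J$. At the two resulting points, $\Pi\lesssim\Theta_Q$. Since $\Pi$ divided by a gauge is convex, this bound holds between them. That interval contains all but boundedly many of the zeros. □

#### 2.3.3 Passage to the limit

**Theorem 2.8** *For every $k>0$, $B(k,1,1)<\infty$. Consequently, for a single affine random inequality in any dimension, $\Omega_\mu$ meets each line in a number of intervals bounded in terms of $k$ alone.*

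*Proof* We show that Assumption 1 is contradictory.

Part I: choice of a scale. Consider filters with $r=1$, and say that $\tau$ *dominates* if $\Theta_Q\asymp\hat Q(A_\tau)e_\tau(L_\tau)$. If there are arbitrarily large $L_1$ for which $1$ dominates for some choice of the later parameters, take $\tau=1$. Otherwise fix an $L_1$ for which $1$ never dominates, and repeat with $\tau=2$.

Some index always dominates, so this process stops. It yields an index $\tau$ and fixed $L_1,\dots,L_{\tau-1}$. For arbitrarily large $L$, it also yields a filter $Q_L$ with these parameters and $L_\tau=L$, in which $\tau$ dominates.

Rescale $x$ so that $A_\tau=1$, and drop the subscript $\tau$. After multiplying the filters and the associated $\hat Q$ and $\Theta_Q$ by positive constants, we have

$$Q_L=S_LP_L,\qquad S_L(\lambda)\to\lambda^{r_0},\qquad\Theta_{Q_L}\asymp e(L),\qquad M_\lambda\lesssim e(|\lambda|).\tag{10}$$

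The even integer $r_0$ does not depend on $L$. The last estimate follows from (9).

All ratios of gauges converge. Hence, for two clusters, either $w_C\asymp w_{C'}$ and $\rho_C\asymp\rho_{C'}$, or one of $w_C\rho_C^\lambda$ and $w_{C'}\rho_{C'}^\lambda$ is negligible beside the other for all large $\lambda\in\Lambda^+$. We can therefore choose gauges $w,\rho$ and $\lambda_1\in\Lambda^+$ such that, for $\lambda\ge\lambda_1$ in $\Lambda^+$:

- $e(\lambda)\asymp w\rho^\lambda$;
- each cluster of this scale either has $w_C\asymp w$ and $\rho_C\asymp\rho$, in which case we call it *leading*, or has $w_C\rho_C^\lambda\ll w\rho^\lambda$.

Each of $w$ and $\rho$ either tends to zero or can be taken equal to $1$. Both equal $1$ if this scale has a visible term. Otherwise there is a leading cluster.

To each leading cluster attach the block

$$G_C(z)=\sum_{s,t<\kappa}\Big(\lim\frac{\gamma_{st}}{s!\,t!\,w}\Big)z^s\psi^{(s+t)}(\bar a_Cz+\beta_C),\qquad e^{\beta_C}=\lim\frac{q_C}{\rho^{|\bar a_C|}}.$$

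Different leading clusters have different parameters. If $w=1$, then $G_C=\gamma_{00}\psi(\bar a_Cz+\beta_C)$.

Part II: the case $\rho=1$. Put $P=P_{\lambda_1}$, with limit $\bar P$. If $w=1$, we may take $\lambda_1=\min\Lambda^+$, so that $P=1$.

Given $i\ge1$, choose $L$ with $\deg P_L\ge\deg P+2i$. The filters $S_LP$ and $\lambda^{2i}S_LP$ then have $\Theta\lesssim w$. Choose a point in each $J$ and consider there the measures

$$\frac1w\,\lambda^{r_0}P(\lambda)\sum_{j\text{ ordinary}}\ \sum_{n\ge1}(-1)^{n-1}q_j^n\,\delta_{na_j}.$$

By (8), a subsequence converges vaguely on $\mathbb R\setminus\{0\}$ to a signed measure $\sigma$ whose absolute moments are all finite.

Now let $R=\lambda^iS_LP$ and examine $R(D)f/w$. By (6), the clusters of other scales and the nonleading clusters contribute $o(1)$. By (5), the leading clusters contribute in the limit $D^{i+r_0}\bar P(D)G(0)$, where $G=\sum_CG_C$.

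The ordinary contribution is a difference of two bounded convex functions, so it converges to a constant after refinement. By (8), frequencies outside $\delta\le|\lambda|\le1/\delta$ contribute $O(\delta^i)$. That constant is therefore $\int\lambda^i\,d\sigma$. Thus (F2) gives

$$D^{i+r_0}\bar P(D)G(0)+\int\lambda^i\,d\sigma=0\qquad(i\ge1).\tag{11}$$

Suppose first that $w=1$. The harmonics $n\ge2$ of the ordinary terms $j>l$ have total mass $O(1/l)$. Hence $\lambda^{-r_0}\sigma$ consists of the limiting harmonics of the visible terms of this scale, plus a finite nonnegative measure. By (F3), these limiting terms and the blocks $G_C$ form a noncancelling family. The moment condition of Lemma 2.5 follows from (4), (8) and Fatou's lemma. So (11) contradicts Lemma 2.5.

Suppose next that $w\to0$. Then this scale has no visible term. Consider ordinary harmonics with $n\ge2$ whose frequencies lie in a fixed compact subset of $\{|\lambda|>2\lambda_1\}$. By (8), the corresponding harmonics of index $\lceil n/2\rceil$ have total mass $O(w)$. The additional factor $q_j^{\lfloor n/2\rfloor}$ tends to zero uniformly, because either $n$ is large or $q_j$ is small. Hence $\sigma\ge0$ outside a bounded set.

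By (11), the even moments of $\sigma$ are $O(K^ii!)$ for some $K$. Therefore $\int e^{\lambda z}d\sigma$ converges near $0$, where it equals a constant minus $D^{r_0}\bar P(D)G$. Landau's theorem states that the Laplace transform of a nonnegative measure on a half-line is singular at its real abscissa of convergence, if that abscissa is finite [12, Chap. II]. Since $G$ has no real singularity, both tails of our integral converge everywhere. Thus $D^{r_0}\bar P(D)G$ is entire. But $G$ has a pole by Lemma 2.3, and a nonzero operator with constant coefficients cannot remove it.

Part III: the case $\rho\to0$. By symmetry, assume that some leading cluster has positive slope. Fix $\lambda_0\in\Lambda$ with $\lambda_0>\lambda_1$, and choose $L>\lambda_0$. Then $e(L)\ll w\rho^{\lambda_0}$.

Let $P^*$ be the product of the linear factors of $Q_L$ whose roots tend to $\lambda_0$. For $0\le l<\kappa$, put

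$$R=(\lambda-\lambda_0)^l\,Q_L/P^*.$$

This polynomial has only real roots. Its limit $\bar R$ vanishes to order exactly $l$ at $\lambda_0$, and $|R|\lesssim Q_L$ on $\mathbb R\setminus W_{\lambda_0}$. By (2), (6) and (8),

$$R(D)f=\sum_{na_j\in W_{\lambda_0}}(-1)^{n-1}\epsilon_jR(na_j)q_j^n+O(e(L)),\tag{12}$$

where $j$ runs over the ordinary terms and the special terms of the chosen scale.

Fix a small $\delta>0$, and consider an ordinary term in (12) whose slope is at distance at least $\delta$ from $\Lambda$. It has a harmonic, of index no larger than those in (12), at which $Q_L\gtrsim1$. This is its first harmonic if $a_j\ge\delta$, and one with frequency in $[\delta,2\delta]$ otherwise. By (8), all such terms together contribute $O_\delta(e(L))$.

Let $\pi(z)$ be the coefficient of $e^{\lambda_0z}$ in the sum of the blocks $G_C$ with positive slope. Put

$$p=\lim\frac1{w\rho^{\lambda_0}}\sum_{\substack{\lambda\in\Lambda,\ n\ge1\\n\lambda=\lambda_0}}(-1)^{n-1}\sum_{\substack{j\text{ ordinary}\\a_j\in W_\lambda}}q_j^n.$$

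After refinement, this limit exists and is finite by (F1), (7) and (10). Divide (12) by $w\rho^{\lambda_0}$, use (5), pass to the limit, and let $\delta\to0$. By (F2),

$$\bar R(D)\big[(\pi(z)+p)e^{\lambda_0z}\big]\Big|_{z=0}=0.$$

This holds for every $l<\kappa$, and $\deg\pi<\kappa$. Hence

$$\pi(z)+p\equiv0.\tag{13}$$

Suppose that $w\to0$. For $n\ge2$ and $n\lambda=\lambda_0$, we have

$$M_\lambda^n\lesssim\max_Cw_C^n\rho_C^{\lambda_0}\ll w\rho^{\lambda_0}.$$

Thus $p\ge0$. Since $\lambda_0>\lambda_1$ was arbitrary, (13) contradicts Lemma 2.4.

Suppose finally that $w=1$. By (7) and (10), $M_\lambda\lesssim\rho^\lambda$ for every positive $\lambda\in\Lambda$. Arrange the ordinary values $q_j/\rho^\lambda$ with $a_j\in W_\lambda$ in decreasing order. The sum of the largest $l$ values is convex in $x$, so after refinement each ordered value converges. For each positive limit $e^b$, counted with multiplicity, add $\psi(\lambda z+b)$ to the blocks with positive slope. These functions satisfy the summability condition of Lemma 2.4.

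The resulting family is noncancelling. Indeed, the positive limits are isolated. By continuity on $J$, each is therefore the uniform limit of $q_j/\rho^\lambda$ for a single ordinary term. Its slope tends to $\lambda$, by (8) with $L>\lambda$. If $(\lambda,b)=(\bar a_C,\beta_C)$, this term is close to $C$, and (F3) gives $\gamma_{00}>0$.

For $n\ge2$, the sums $\sum(q_j/\rho^\lambda)^n$ converge to $\sum e^{nb}$. For $n=1$, the limit is at least $\sum e^b$. Hence (13) says that the total coefficient of $e^{\lambda_0z}$ in the family is a nonpositive constant. This again contradicts Lemma 2.4. □

## 3 Results and discussion

In this section $k>1$, and $g$ denotes the sum of the sigmoids. A scenario is specified by its constraint function. The first example shows that the bound in Theorem 2.8 must grow at least exponentially.

*Example 3.1* ($d=m=1$) Let $K=\lfloor k\rfloor$ and $n=2^K-1$. We construct at most $2^K+2K+1$ scenarios for which $\Omega$ is a half-line and $\Omega_\mu$ has at least $n$ components.

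Let $q=e^x<1$. Differentiating twice the logarithm of Euler's product $\prod_{l<K}(1+q^{2^l})=(1-q^{2^K})/(1-q)$ gives

$$H(x):=\sum_{l=0}^{K-1}4^l\psi'(2^lx)=\sum_{r=1}^nrq^r-(4^K-2^K)q^{n+1}+O(q^{n+2}).$$

A nonzero sum $\sum_rp_r(s)e^{rs}$ with real polynomials $p_r$ has fewer than $\sum_r(\deg p_r+1)$ real zeros, counted with multiplicity [11, Part V]. We can therefore choose affine functions $\ell_r$ such that

$$\varphi(s)=\sum_{r=1}^n\ell_r(s)e^{rs}+(4^K-2^K)e^{(n+1)s}$$

vanishes at $\frac12,\frac32,\dots,2n-\frac12$. These zeros are simple and there are no others. Thus $\varphi(s)$ has the sign $(-1)^s$ for $s=0,\dots,2n$.

Define the affine functions

$$v_r(x)=\log r+rx+r^{-1}e^{-(n+1-r)T}\ell_r(x+T).$$

As $T\to\infty$,

$$e^{(n+1)T}\Big(\sum_{r=1}^ne^{v_r(s-T)}-H(s-T)\Big)\to\varphi(s).$$

Fix $T$ so large that the left side has the signs $(-1)^s$ and all $v_r$ are increasing. Take the scenarios

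$$-2^lx,\qquad2^lx-\varepsilon4^l\qquad(0\le l<K),\qquad v_r(x)+\log\varepsilon\qquad(1\le r\le n).$$

If $k>K$, add two negative constant scenarios, each with sigmoid value $(k-K)/2$. As $\varepsilon\to0$,

$$(g-k)/\varepsilon\to\sum_re^{v_r}-H.$$

For small $\varepsilon$, the points $s-T$ are thus feasible for odd $s$ and infeasible for even $s$. This gives at least $n$ components.

Before smoothing, at most $K$ of the first $2K$ scenarios are violated at any point. Exactly $K$ are violated for $x>2^K\varepsilon$. Hence $\Omega=(-\infty,x_*]$, where $x_*$ is the smallest zero of the functions $v_r+\log\varepsilon$.

*Example 3.2* ($d=2$, $m=1$) Choose $1<k_0<\min\{k,3/2\}$ and put $\phi(x)=\psi(x_1)+\psi(x_2)$. By (1), applied to $-x$ at the level $2-k_0$, the function $k_0-\phi$ has the same sign as a strictly convex function.

Choose $n\ge3$ points with $x_1<0$ on the curve $\phi=k_0$. On their convex hull, $\phi>k_0$ except at the vertices. Surround the vertices by small disjoint discs. Dilate the hull slightly about an interior point to a polygon $Y\subset\{x_1<0\}$, so that $\phi>k_0$ still holds where the boundary circles meet $Y$. Each disc contains an interior point of $Y$ with $\phi<k_0$.

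Write $Y=\{\ell_1\le0,\dots,\ell_n\le0\}$ with affine $\ell_i$. Take the following scenarios:

- $x_1$ and $x_2$;
- $\lceil2k\rceil$ negative constants whose sigmoid values add up to $k-k_0$;
- $\lceil2k\rceil$ copies of each $T\ell_i$, with $T>0$.

The circles are infeasible. For large $T$, each disc contains a feasible point. Hence $\Omega_\mu$ has at least $n$ components, although $\Omega=Y$ is convex.

*Example 3.3* ($d=1$, $m=2$) Choose $\beta>0$ with $2\psi(\beta)<k$. For $n>k$, choose $b$ with $n\psi(b)=k-2\psi(\beta)$, and put $\theta=|\psi''(\beta)|/\psi'(b)$. Take the scenarios $\beta+\varepsilon x$, $\beta-\varepsilon x$ and

$$b+\varepsilon^2\theta\Big(\frac1{8n}+\max\{0,\,2x-2j+1\}\Big),\qquad j=1,\dots,n.$$

As $\varepsilon\to0$,

$$\frac{g(x)-k}{\varepsilon^2|\psi''(\beta)|}\to\frac18-x^2+\sum_{j=1}^n\max\{0,\,2x-2j+1\}.$$

The limit equals $\frac18$ at $0,1,\dots,n$ and $-\frac18$ at the half-integers between them. So $n+2$ scenarios give at least $n$ components.

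**Theorem 3.4** *If $0<k\le1$, then $B(k,d,m)=1$. If $k>1$, then $B(k,d,m)$ is finite if and only if $d=m=1$, and $B(k,1,1)\ge2^{\lfloor k\rfloor}-1$.*

*Proof* Adding unused variables or repeating inequalities shows that $B$ is nondecreasing in $d$ and $m$. Combine Proposition 2.2, Theorem 2.8 and Examples 3.1–3.3. □

**Table 1** Worst-case number of components for affine data, fixed $k=\alpha N$ and arbitrary $N$

| Case | Before smoothing | After smoothing |
|---|---|---|
| $k<1$ | $1$ | $1$ |
| $k=1$ | at most $d+1$ | $1$ |
| $k>1$, $d=m=1$ | at most $\lfloor k\rfloor+1$ | finite, at least $2^{\lfloor k\rfloor}-1$ |
| $k>1$, $\max\{d,m\}\ge2$ | at most $(d+1)^{\lfloor k\rfloor}$ | unbounded |

The exponential growth on lines can be avoided by choosing a different sigmoid.

**Proposition 3.5** *Replace $\psi(z)$ by $\frac12+\frac1\pi\arctan z$. For a single affine random inequality, $\Omega_\mu$ then meets each line in at most $\lfloor k\rfloor+1$ intervals.*

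*Proof* Constant terms only lower the level. We may thus assume that $g$ is nonconstant and has $N_+$ increasing and $N_-$ decreasing arguments $u_j$, with $N=N_++N_-$. The solutions of $g\in k+\mathbb Z$ are zeros of the nonzero polynomial

$$\operatorname{Im}\Big(e^{i\pi(N/2-k)}\prod_j(1+iu_j(x))\Big).$$

Hence there are at most $N$ of them, for every real $k$.

Take $s$ feasible points separated by infeasible points. Increase $k$ slightly, without changing $\lfloor k\rfloor$, so that $k\notin\mathbb Z$ and all these inequalities are strict. Then $g=k$ at least $2s-2$ times between the extreme feasible points. Since $g(\pm\infty)=N_\pm$, there are at least $N_\pm-\lfloor k\rfloor$ further solutions of $g\in k+\mathbb Z$ on the two sides. Therefore $2s-2+N-2\lfloor k\rfloor\le N$. □

## 4 Conclusions

For affine data, we determined when the number of allowed violations bounds the number of components of the sigmoid approximation. The approximation is convex up to one allowed violation. Beyond that level, a bound independent of the sample exists only for one inequality in one variable, and it is at least exponential in $\alpha N$.

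These are worst-case results. The examples use finely tuned data and do not describe typical random samples. The proof of Theorem 2.8 gives no numerical value for $B(k,1,1)$, and it remains open whether $B(k,1,1)\le C^k$ for some constant $C$.
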